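\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\pf{\noindent{\bf Proof. }}
\def\epf{\hfill$\Box$\medskip}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Sharp perturbation bounds for the Moore--Penrose inverse of closed operators in unitarily invariant norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a densely defined closed operator with closed range between Hilbert spaces. Let $\bar T=T+\delta T$ be a stable perturbation of $T$, with $\delta T$ bounded in the graph norm and $I+\delta TT^\dag$ invertible. We bound $\bar T^\dag-T^\dag$ in every unitarily invariant norm. The constant is the best one valid for all these norms, and it is smaller than the constant obtained by Du and Xue for the operator norm. We also determine the best constant for each Schatten $p$-norm, $1\le p\le\infty$. For bounded $\delta T$ we give corresponding bounds which require only that both ranges be closed. In particular, the constant $3$ in Wedin's matrix bounds for arbitrary unitarily invariant norms can be replaced by $(1+\sqrt5)/2$, and the best constant for the trace norm is $\sqrt2$.
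\end{abstract}

\section{Introduction}

Following Chen and Xue \cite{CX}, one says that $\bar T=T+\delta T$ is a stable perturbation of $T$ when $R(\bar T)\cap\ker T^\dag=\{0\}$. For small perturbations of a matrix this means that the rank does not change. The classical estimates for matrices are due to Wedin \cite{We} (see also \cite{St}):
\begin{align}
\ui{\bar T^\dag-T^\dag}&\le\mu\,\|T^\dag\|\,\|\bar T^\dag\|\,\ui{\delta T}&&\text{if the ranks are equal},\label{W1}\\
\ui{\bar T^\dag-T^\dag}&\le\mu\max\{\|T^\dag\|,\|\bar T^\dag\|\}^2\,\ui{\delta T}&&\text{in general}.\label{W2}
\end{align}
Here $\mu=3$ for an arbitrary unitarily invariant norm, $\mu=(1+\sqrt5)/2$ for the operator norm and $\mu=\sqrt2$ for the Frobenius norm. Meng and Zheng \cite{MZ} lowered the last constant to its optimal value $1$. Further refinements were given by Cai, Xu and Li \cite{CXL} for unitarily invariant norms and by Xu \cite{Xu} for the Frobenius norm. Continuity of the Moore--Penrose inverse of bounded operators under perturbations from a symmetrically normed ideal is studied in \cite{CM}.

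Perturbations of closed operators have been treated in \cite{DX,HM,KR}, among other papers. Our starting point is the work of Du and Xue \cite{DX}. They measure $\delta T$ by its norm $\|\delta T\|_T$ on $D(T)$ with the graph inner product. For a closed stable perturbation with $I+\delta TT^\dag$ invertible, their main theorem reads
\begin{equation}\label{DXb}
\begin{aligned}
\|\bar T^\dag\|&\le\|(I+\delta TT^\dag)^{-1}\|\,(1+\|T^\dag\|^2)^{1/2},\\
\|\bar T^\dag-T^\dag\|&\le\frac{1+\sqrt5}{2}\,(1+\|T^\dag\|^2)^{1/2}\,\|\bar T^\dag\|\,\|\delta T\|_T .
\end{aligned}
\end{equation}

Two questions remain. Does a general unitarily invariant norm really need a larger constant than the operator norm? And what is the best constant for the trace norm and the other Schatten norms? To our knowledge, even for matrices the best constant has been found only for the operator norm and the Frobenius norm. We answer both questions.

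Let $T\ne0$ and $\tau=\|T^\dag\|(1+\|T^\dag\|^2)^{-1/2}$. Under the hypotheses of Du and Xue we prove that
\begin{gather*}
\ui{\bar T^\dag-T^\dag}\le\mu_\infty(\tau)\,(1+\|T^\dag\|^2)^{1/2}\,\|\bar T^\dag\|\,\ui{\delta T}_T,\\
\mu_\infty(\tau)=\Big(\frac{2+\tau^2+\sqrt{4+\tau^4}}{2}\Big)^{1/2}<\frac{1+\sqrt5}{2},
\end{gather*}
for every unitarily invariant norm (Theorem \ref{Tui}). For the Schatten $p$-norm, $\mu_\infty(\tau)$ can be replaced by the number $\mu_p(\tau)$ defined by the scalar maximum (\ref{mu}) below (Theorem \ref{Tp}). These constants are best possible for every $p\in[1,\infty]$ and every value of $\|T^\dag\|$ (Theorem \ref{Tsharp}). The same proofs give (\ref{W1}) and (\ref{W2}) with $\mu=(1+\sqrt5)/2$ for all unitarily invariant norms, and with the best constant $\mu=\mu_p(1)$ for the Schatten $p$-norm. For (\ref{W2}) this holds for bounded perturbations of closed operators whenever both ranges are closed (Theorem \ref{Tgen}).

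\section{Preliminaries}

Throughout, $H$ and $K$ are complex Hilbert spaces. We write $C(H,K)$ for the densely defined closed operators and $B(H,K)$ for the bounded operators from $H$ to $K$. If $T\in C(H,K)$ has closed range, let $P$ and $Q$ be the orthogonal projections onto $R(T)$ and $(\ker T)^\perp$, and put $P^\perp=I-P$, $Q^\perp=I-Q$. The Moore--Penrose inverse $T^\dag\in B(K,H)$ has range in $D(T)$ and satisfies
$$TT^\dag=P,\qquad T^\dag T=Q\ \text{ on }D(T),\qquad T^\dag=QT^\dag P .$$
The projections belonging to $\bar T$ are denoted by $\bar P$ and $\bar Q$.

For a bounded operator $A$ let $s_j(A)=\inf\{\|A-F\|:\operatorname{rank}F<j\}$. By a unitarily invariant norm we mean
$$\ui{A}=\sup_k g(s_1(A),\dots,s_k(A),0,0,\dots)\in[0,\infty],$$
where $g$ is a symmetric gauge function. Examples are the Schatten norms $\|A\|_p$, with $\|A\|_\infty=\|A\|$, and the Ky Fan norms $\|A\|_{(k)}=\sum_{j\le k}s_j(A)$. We use two standard facts (see \cite{Bh,GK}). First, an inequality $\ui{A}\le c\,\ui{A'}$ holds for all unitarily invariant norms if it holds for all Ky Fan norms. Second,
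\begin{equation}\label{KF}
\|A\|_{(k)}=\min\{\|A'\|_1+k\|A''\|:A=A'+A''\}.
\end{equation}

A parameter lets us treat the graph norm and the ordinary norm together.

\begin{definition}\label{Dset}
Let $0\ne T\in C(H,K)$ have closed range and let $\rho\ge0$. A linear map $\delta T\colon D(T)\to K$ is called $\rho$-bounded if it is bounded for the norm $(\|x\|^2+\rho^2\|Tx\|^2)^{1/2}$. We put $\bar T=T+\delta T$ on $D(T)$, and
$$t=\|T^\dag\|,\qquad\kappa=(t^2+\rho^2)^{1/2},\qquad\tau=t/\kappa\in(0,1].$$
\end{definition}

Let $\Lambda=(I+\rho^2T^*T)^{1/2}$, with $\Lambda=I$ if $\rho=0$. The norm in Definition \ref{Dset} equals $\|\Lambda x\|$, and $\Lambda D(T)$ is dense in $H$. So a $\rho$-bounded $\delta T$ has the form
$$\delta T=E\Lambda\ \text{ on }D(T)$$
for a unique $E\in B(H,K)$. We set $\ui{\delta T}_T=\ui{E}$. For $\rho=1$, $\Lambda$ is a unitary map from $D(T)$ with the graph inner product onto $H$, so $\|E\|$ is the number $\|\delta T\|_T$ in (\ref{DXb}). For $\rho=0$, $E$ is the bounded extension of $\delta T$, and $\kappa=t$, $\tau=1$.

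\begin{definition}
In the setting of Definition \ref{Dset}, we call $\bar T$ a balanced perturbation of $T$ if $\bar T$ is closed, $R(\bar T)$ is closed, and
\begin{align*}
\dim\big(R(T)\cap R(\bar T)^\perp\big)&=\dim\big(R(\bar T)\cap R(T)^\perp\big),\\
\dim\big(\ker T\cap(\ker\bar T)^\perp\big)&=\dim\big(\ker\bar T\cap(\ker T)^\perp\big).
\end{align*}
\end{definition}

For matrices this says exactly that $T$ and $\bar T$ have the same rank. The condition enters through the following theorem of Wang, Du and Dou.

\begin{lemma}[see \cite{Si}]\label{Lswap}
Let $P_1,P_2$ be orthogonal projections on a Hilbert space. There is a unitary $U$ with $UP_1U^*=P_2$ and $UP_2U^*=P_1$ if and only if $\dim(R(P_1)\cap\ker P_2)=\dim(R(P_2)\cap\ker P_1)$.
\end{lemma}

For $x,y,z\ge0$ let $\ell_p(x,y,z)$ be the $\ell^p$-norm of $(x,y,z)$, and let
$$n_p(x,y,z)=\left\|\begin{pmatrix}x&y\\z&0\end{pmatrix}\right\|_p .$$
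The singular values of this matrix are $\frac12\big(\sqrt{x^2+(y+z)^2}\pm\sqrt{x^2+(y-z)^2}\big)$. The function $n_p$ is symmetric in $y,z$. It is nondecreasing in each variable, since it comes from a norm on $\mathbb R^3$ that is invariant under changes of sign. Our constants are
\begin{equation}\label{mu}
\mu_p(\tau)=\max\frac{\ell_p(x,y,\tau z)}{n_p(x,y,z)}\quad(1\le p\le2),\qquad
\mu_p(\tau)=\max\frac{n_p(x,y,\tau z)}{\ell_p(x,y,z)}\quad(2\le p\le\infty),
\end{equation}
where the maxima are over $x,y,z\ge0$, not all zero. In particular
$$\mu_1(\tau)=\sqrt2,\qquad\mu_2(\tau)=1,\qquad
\mu_\infty(\tau)=n_\infty(1,1,\tau)=\Big(\frac{2+\tau^2+\sqrt{4+\tau^4}}{2}\Big)^{1/2}.$$

\begin{lemma}\label{Lknown}
Let $M=\begin{pmatrix}X&Y\\Z&0\end{pmatrix}$ be a bounded block operator.
\begin{enumerate}
\item[$(1)$] {\rm\cite{BK}} $\|M\|_p\le\ell_p(\|X\|_p,\|Y\|_p,\|Z\|_p)$ for $1\le p\le2$, and the reverse inequality holds for $2\le p\le\infty$.
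\item[$(2)$] {\rm\cite[Theorem 3]{Fa}} $\|M\|_p\le n_p(\|X\|_p,\|Y\|_p,\|Z\|_p)$ for $2\le p\le\infty$.
\end{enumerate}
\end{lemma}

Part (2) is elementary for $p=2,\infty$. It is due to Audenaert \cite{Au} for $p\ge4$ and to Fang \cite{Fa} for $2<p<4$. The statements for operators follow from those for matrices by compressing to finite-dimensional subspaces of the four spaces involved.

\begin{lemma}[{Hein\"avaara \cite[Theorem 1.4]{He}}]\label{LHe}
Let $A_1,A_2$ be Hermitian matrices of the same size and let $p>0$. There is a positive measure $\nu$ on $\mathbb R^2$ such that
$$\tr|xA_1+yA_2|^p=\int|xa_1+ya_2|^p\,d\nu(a_1,a_2)\qquad(x,y\in\mathbb R).$$
\end{lemma}

Finally we recall the Phragm\'en--Lindel\"of principle. Suppose that $u$ is continuous for $\im w\ge0$ and subharmonic for $\im w>0$. If $u\le0$ on $\mathbb R$ and $u(w)\le o(|w|)$ as $w\to\infty$, then $u\le0$.

\section{Perturbation analysis of the Moore--Penrose inverse in unitarily invariant norms}

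In this section we express $\bar T^\dag-T^\dag$ as the value at $E$ of a real-linear map, estimate this map, and show that the estimates are sharp. We begin by checking that the perturbations considered in \cite{DX} are balanced. Closedness of $\bar T$ need not be assumed. Formulas for $\bar T^\dag$ of the kind below are well known; compare \cite{DX,HM}.

\begin{lemma}\label{Lstable}
Let $\delta T$ be $\rho$-bounded. Suppose that $S=I+\delta TT^\dag$ is invertible and $R(\bar T)\cap\ker T^\dag=\{0\}$. Then $\bar T$ is a balanced perturbation of $T$, and
$$\bar T^\dag=\bar QT^\dag S^{-1}\bar P,\qquad\|\bar T^\dag\|\le\|T^\dag\|\,\|S^{-1}\|.$$
\end{lemma}

\pf The operator $S$ is bounded, it is the identity on $R(T)^\perp=\ker T^\dag$, and $\bar TT^\dag=SP$. Hence $K=SR(T)\dotplus R(T)^\perp$ and $SR(T)\subset R(\bar T)$. Since $R(\bar T)\cap R(T)^\perp=\{0\}$, it follows that $R(\bar T)=SR(T)$. This subspace is closed, and $K=R(\bar T)\dotplus R(T)^\perp$.

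Put $N=T^\dag S^{-1}\delta TQ^\perp\in B(H)$. Its range lies in $D(T)\cap(\ker T)^\perp$, so $N^2=0$, and $I+N$ is invertible and maps $D(T)$ onto itself. The range of $\delta TQ^\perp=\bar TQ^\perp$ lies in $SR(T)$, which gives $STN=\bar TQ^\perp$. Also $ST=\bar TT^\dag T=\bar TQ$ on $D(T)$. Therefore $\bar T=ST(I+N)$. So $\bar T$ is closed and $\ker\bar T=(I-N)\ker T$. As $I-N$ is the identity on $(\ker T)^\perp$, we get $H=\ker\bar T\dotplus(\ker T)^\perp$.

The two direct sum decompositions show that all four dimensions in the definition of a balanced perturbation are zero. Finally $\bar TT^\dag S^{-1}\bar P=SPS^{-1}\bar P=\bar P$. Applying $\bar T^\dag$ gives the formula, and the bound follows.
\epf

For $F\in B(H,K)$ write
$$F_{11}=\bar PFQ,\qquad F_{21}=\bar P^\perp FQ,\qquad F_{12}=\bar PFQ^\perp,\qquad F_{22}=\bar P^\perp FQ^\perp .$$
The next lemma is based on Wedin's three-term decomposition \cite{We}. The classical argument then uses the equality of the norms of $\bar PP^\perp$ and $\bar P^\perp P$. We keep the unitary responsible for this equality, in order to obtain a map that can be interpolated.

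\begin{lemma}\label{Lrep}
Let $\delta T$ be $\rho$-bounded and let $\bar T$ be a balanced perturbation of $T$. Then $E_{22}=0$, and there are real-linear maps $\cL_1,\cL_2,\cL_3\colon B(H,K)\to B(K,H)$ with the following properties.
\begin{enumerate}
\item[$(1)$] $\bar T^\dag-T^\dag=\cL_1E+\cL_2E+\cL_3E$.
\item[$(2)$] $\cL_1F=\bar Q(\cL_1F)P$, $\ \cL_2F=\bar Q(\cL_2F)P^\perp$ and $\cL_3F=\bar Q^\perp(\cL_3F)P$ for all $F$.
\item[$(3)$] With $(\alpha,\beta,\gamma)=\kappa\|\bar T^\dag\|\,(1,1,\tau)$, for all $F$ and $1\le p\le\infty$,
\begin{equation}\label{abc}
\|\cL_1F\|_p\le\alpha\|F_{11}\|_p,\quad\|\cL_2F\|_p\le\beta\|F_{21}\|_p,\quad\|\cL_3F\|_p\le\gamma\|F_{12}\|_p .
\end{equation}
\end{enumerate}
\end{lemma}

\pf Put $L=\Lambda T^\dag$. From $\|Ly\|^2=\|T^\dag y\|^2+\rho^2\|Py\|^2$ we get $\|L\|\le\kappa$. Since $\Lambda$ is self-adjoint and is the identity on $\ker T$, we have $L=QLP$ and $EQ^\perp=\delta TQ^\perp=\bar TQ^\perp$. Hence $E_{22}=0$, and
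\begin{equation}\label{blocks}
\begin{gathered}
\bar T^\dag\delta TT^\dag=\bar T^\dag E_{11}L,\qquad
\bar QQ^\perp=\bar T^\dag\bar TQ^\perp=\bar T^\dag E_{12},\\
\bar P^\perp P=\bar P^\perp(\bar T-\delta T)T^\dag=-E_{21}L .
\end{gathered}
\end{equation}
The identity $\bar T^\dag\delta TT^\dag=\bar QT^\dag-\bar T^\dag P$ gives Wedin's decomposition
\begin{equation}\label{wed}
\bar T^\dag-T^\dag=-\bar T^\dag\delta TT^\dag+\bar T^\dag\bar PP^\perp-\bar Q^\perp QT^\dag .
\end{equation}
By Lemma \ref{Lswap} there are a unitary $U$ on $K$ exchanging $P$ and $\bar P$, and a unitary $V$ on $H$ exchanging $Q$ and $\bar Q$. They satisfy
\begin{equation}\label{flip}
\bar PP^\perp=U(\bar P^\perp P)^*U^*,\qquad\bar Q^\perp Q=V(\bar QQ^\perp)^*V^* .
\end{equation}
Define
$$\cL_1F=-\bar T^\dag F_{11}L,\qquad\cL_2F=-\bar T^\dag UL^*F_{21}^*U^*,\qquad\cL_3F=-VF_{12}^*(\bar T^\dag)^*V^*T^\dag .$$
Then (1) follows from (\ref{blocks})--(\ref{flip}). Property (2) follows from $\bar P^\perp U^*=U^*P^\perp$ and $VQ^\perp=\bar Q^\perp V$. Property (3) follows from $\|L\|\le\kappa$ and $\|T^\dag\|=\kappa\tau$.
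\epf

\begin{lemma}\label{Lint}
Let $\cL_1,\cL_2,\cL_3$ be real-linear maps which have property $(2)$ of Lemma \ref{Lrep} and satisfy {\rm(\ref{abc})} for $p=1,\infty$ with some $\alpha,\beta,\gamma\ge0$. Put $\cL=\cL_1+\cL_2+\cL_3$. Then for every unitarily invariant norm,
$$\ui{\cL F}\le n_\infty(\alpha,\beta,\gamma)\,\ui{F}\qquad(F\in B(H,K)).$$
\end{lemma}

\pf Put $c=n_\infty(\alpha,\beta,\gamma)$. By property (2), $\cL F$ is a block operator of the form in Lemma \ref{Lknown}. Hence
$$\|\cL F\|\le n_\infty(\alpha\|F_{11}\|,\beta\|F_{21}\|,\gamma\|F_{12}\|)\le c\|F\|.$$
For the trace norm we claim that
$$\|\cL F\|_1\le\alpha\|F_{11}\|_1+\beta\|F_{21}\|_1+\gamma\|F_{12}\|_1\le c\|F\|_1 .$$
The first inequality is the triangle inequality. By the Schmidt expansion, it is enough to check the second for $F=(\,\cdot\,,v)u$ with unit vectors $u,v$. In that case the middle expression equals
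$$\begin{pmatrix}\|Qv\|&\|Q^\perp v\|\end{pmatrix}
\begin{pmatrix}\alpha&\beta\\\gamma&0\end{pmatrix}
\begin{pmatrix}\|\bar Pu\|\\\|\bar P^\perp u\|\end{pmatrix}\le c .$$
Now let $F=F'+F''$ attain the minimum in (\ref{KF}). Then
$$\|\cL F\|_{(k)}\le\|\cL F'\|_1+k\|\cL F''\|\le c\|F\|_{(k)}.$$
This holds for every $k$, which proves the lemma.
\epf

\begin{theorem}\label{Tui}
Let $0\ne T\in C(H,K)$ have closed range, let $\delta T=E\Lambda$ be $\rho$-bounded, and let $\bar T$ be a balanced perturbation of $T$. (The last condition holds if $I+\delta TT^\dag$ is invertible and $R(\bar T)\cap\ker T^\dag=\{0\}$.) Then for every unitarily invariant norm,
$$\ui{\bar T^\dag-T^\dag}\le\mu_\infty(\tau)\,(\|T^\dag\|^2+\rho^2)^{1/2}\,\|\bar T^\dag\|\,\ui{E}.$$
\end{theorem}

\pf Combine Lemmas \ref{Lrep} and \ref{Lint}, noting that $n_\infty(1,1,\tau)=\mu_\infty(\tau)$. The statement in parentheses is Lemma \ref{Lstable}.
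\epf

\begin{rem}
The function $\mu_\infty$ increases strictly from $\sqrt2$ to $(1+\sqrt5)/2$ on $[0,1]$. For $\rho=1$ we have $\tau<1$, so Lemma \ref{Lstable} and Theorem \ref{Tui} lower the constants in both lines of {\rm(\ref{DXb})}. For $\rho=0$ we obtain {\rm(\ref{W1})} with $\mu=(1+\sqrt5)/2$ in place of $3$.
\end{rem}

We turn to the Schatten norms. For $p\ge2$, Lemma \ref{Lknown} is all we need. For $p<2$ we need a lower bound for the norm of a triangular block operator, of the type conjectured in \cite{Au}. We derive it from a convexity property. The idea of proving convexity by continuation into the upper half-plane is Epstein's \cite{Ep}. Here the continuation may have branch points, so we work with subharmonic functions.

Fix $1<p<2$, put $\omega=e^{i\pi/p}$ and $\eta=ie^{i\pi/(2p)}$, and let $h(\lambda)=\re\,(\bar\omega\lambda^2)^{p/2}$ with the principal branch. Equivalently,
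\begin{equation}\label{hdef}
h(\pm re^{i\theta})=r^p\sin p\theta\qquad\text{for }r\ge0,\ \Big|\theta-\frac{\pi}{2p}\Big|\le\frac\pi2 .
\end{equation}
The function $h$ is continuous and even on $\mathbb C$. Off the line $\eta\mathbb R$ it is harmonic, with $|\nabla h(\lambda)|=p|\lambda|^{p-1}$. Hence
\begin{equation}\label{hlip}
|h(\lambda+\zeta)-h(\lambda)|\le p|\zeta|(|\lambda|+|\zeta|)^{p-1}.
\end{equation}
For a square matrix $M$ let $\hat h(M)=\sum_jh(\lambda_j(M))$, where the eigenvalues are counted with algebraic multiplicity. This is a continuous function of $M$. The formula $z^s=\frac{s\sin\pi s}{\pi}\int_0^\infty\log(1+z/r)\,r^{s-1}dr$ with $s=p/2$ gives
$$\hat h(M)=\frac{s\sin\pi s}{\pi}\int_0^\infty\log|\det(I+\bar\omega M^2/r)|\,r^{s-1}dr .$$
The integral of the absolute value of the integrand is bounded on bounded sets of matrices. So by Fubini's theorem, $\hat h(M(w))$ is subharmonic whenever $M(w)$ is holomorphic.

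\begin{lemma}\label{Lh}
For Hermitian matrices $A_1,A_2$ of the same size,
$$\hat h(A_1+\omega A_2)+\hat h(A_1-\omega A_2)\le0 .$$
\end{lemma}

\pf We first treat real numbers $a_1,a_2$. Since $h$ is even and $h(\omega\bar\lambda)=h(\lambda)$, the sum $h(a_1+\omega a_2)+h(a_1-\omega a_2)$ is even in each variable and symmetric in $a_1,a_2$. It vanishes if $a_2=0$. By homogeneity we may thus take $a_1=1$ and $0<a_2\le1$. Write $1+\omega a_2=r_1e^{i\theta_1}$ and $1-\omega a_2=r_2e^{-i\theta_2}$. Then
$$0<\theta_1\le\frac\pi{2p},\qquad0<\theta_2\le\frac\pi2-\frac\pi{2p},\qquad r_1\sin\theta_1=r_2\sin\theta_2=:d,$$
and $\theta_2<\theta_1$ because $\re\omega<0$. By (\ref{hdef}) the sum equals $d^p(\chi(\theta_1)-\chi(\theta_2))$, where $\chi(\theta)=\sin p\theta/\sin^p\theta$. It is negative, since
$$\chi'(\theta)=-p\,\frac{\sin(p-1)\theta}{\sin^{p+1}\theta}<0\qquad(0<\theta<\pi).$$

Now let $\nu$ be the measure of Lemma \ref{LHe}. By the scalar case it suffices to prove, for each sign,
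\begin{equation}\label{dom}
\hat h(A_1\pm\omega A_2)\le\int h(a_1\pm\omega a_2)\,d\nu .
\end{equation}
Fix the sign and write $a_1\pm\omega a_2=\eta(c_1+ic_2)$, where $c_1,c_2$ are real linear forms in $a_1,a_2$. Let $C_1,C_2$ be the same linear combinations of $A_1,A_2$. For $\im w\ge0$ put
$$v(w)=\hat h\big(\eta(C_1+wC_2)\big)-\int h\big(\eta(c_1+wc_2)\big)\,d\nu .$$
For $\im w>0$, the function $c_1+wc_2$ of $w$ is either constant or never real, so the integrand is harmonic in $w$. It is dominated by $(|c_1|+|w||c_2|)^p$, and $c_1,c_2\in L^p(\nu)$. Thus $v$ is continuous, and subharmonic in the open half-plane. For real $w$, Lemma \ref{LHe} gives
$$v(w)=h(\eta)\Big(\tr|C_1+wC_2|^p-\int|c_1+wc_2|^p\,d\nu\Big)=0 .$$
Since $wC_2$ is normal, the Bauer--Fike theorem and the continuity of eigenvalues allow us to pair the eigenvalues of $C_1+wC_2$ with those of $wC_2$ at distances bounded independently of $w$. So by (\ref{hlip}), the first term of $v(w)$ is $h(\eta w)\tr|C_2|^p+O(|w|^{p-1})$ as $w\to\infty$. By (\ref{hlip}) and H\"older's inequality, the integral is $h(\eta w)\int|c_2|^pd\nu+O(|w|^{p-1})$. The leading terms agree, so $v(w)=O(|w|^{p-1})=o(|w|)$. The Phragm\'en--Lindel\"of principle gives $v(i)\le0$, which is (\ref{dom}).
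\epf

\begin{lemma}\label{Lconv}
Let $1<p<2$ and let $A$ be a Hermitian matrix. Then
$$\Phi(W)=\left\|\begin{pmatrix}A&W^{1/p}\\W^{1/p}&0\end{pmatrix}\right\|_p^p$$
is convex on the positive definite matrices $W$ of the same size as $A$.
\end{lemma}

\pf The block matrix is Hermitian and invertible, so $\Phi$ is smooth. Fix $W_0,W_1>0$. For $\im w\ge0$ put
$$J(w)=\begin{pmatrix}(1+w)^{1/p}A&(W_0+wW_1)^{1/p}\\(W_0+wW_1)^{1/p}&0\end{pmatrix},\qquad u(w)=\hat h(J(w)),$$
where the roots are taken using arguments in $[0,\pi]$. For a matrix $M$ with $\im M\ge0$ this root is
$$M^{1/p}=e^{i\pi/(2p)}\,\frac{\sin(\pi/p)}{\pi}\int_0^\infty M(M+ir)^{-1}r^{1/p-1}dr .$$
It depends continuously on such $M$, because $\|M(M+ir)^{-1}\|\le\min\{2,\|M\|/r\}$. So $J$ is continuous, and it is holomorphic for $\im w>0$. Hence $u$ is continuous, and subharmonic for $\im w>0$.

Let $w$ be real. Then $(W_0+wW_1)^{1/p}=Y_++\omega Y_-$ with $Y_\pm\ge0$ and $Y_+Y_-=0$. Choose a Hermitian unitary $\Sigma$ with $\Sigma Y_\pm=\pm Y_\pm$. We have $J(w)=A_1+\omega A_2$, where $A_1$ and $A_2$ are Hermitian with off-diagonal blocks $Y_+$ and $Y_-$, respectively. The block $|1+w|^{1/p}A$ belongs to $A_1$ if $w\ge-1$, and to $A_2$ if $w<-1$. In the first case, conjugation by $I\oplus\Sigma$ turns $J(w)$ into $A_1-\omega A_2$. In the second, conjugation by $I\oplus(-\Sigma)$ turns it into $-(A_1-\omega A_2)$. In both cases the two terms in Lemma \ref{Lh} are equal, so $u(w)\le0$.

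As $w\to\infty$ in the closed half-plane, $w^{-1/p}J(w)$ tends to the Hermitian matrix that defines $\Phi(W_1)$. By (\ref{hdef}) and the continuity and homogeneity of $\hat h$, this gives $u(w)=\Phi(W_1)\im w+o(|w|)$. The Phragm\'en--Lindel\"of principle now yields
$$u(w)\le\Phi(W_1)\im w\qquad(\im w\ge0).$$

Finally, $J$ extends holomorphically to a neighbourhood of $0$, and $J(0)$ is Hermitian and invertible. So $\Psi(w)=\tr\,(J(w)^2)^{p/2}$ is holomorphic near $0$, and $u=\im\Psi$ there by (\ref{hdef}). For small real $w$,
$$\Psi(w)=(1+w)\,\Phi\Big(\frac{W_0+wW_1}{1+w}\Big).$$
Therefore
$$\Phi(W_0)+\Phi'(W_0)(W_1-W_0)=\Psi'(0)=\lim_{y\downarrow0}\frac{u(iy)}{y}\le\Phi(W_1).$$
Thus $\Phi$ lies above all its tangent planes and is convex.
\epf

Lemma \ref{Lconv} is related to the theorem of Carlen and Lieb \cite{CL} that $\tr(W_0^q+W_1^q)^{1/q}$ is convex for $1\le q\le2$. The averaging over signs in the next proof is also used in \cite{Fa}, for $2<p<4$ and with a different convex function.

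\begin{lemma}\label{Llow}
Let $1\le p\le2$, $0<\tau\le1$, and let $M=\begin{pmatrix}X&Z\\Y&0\end{pmatrix}$ be a bounded block operator. Then
$$\ell_p(\|X\|_p,\|Y\|_p,\tau\|Z\|_p)\le\mu_p(\tau)\|M\|_p .$$
\end{lemma}

\pf By compressing to finite-dimensional subspaces and adding zero rows and columns, we may assume that $X,Y,Z$ are square matrices of the same size. By continuity we may take $Y$ and $Z$ invertible. After multiplying $M$ on both sides by block diagonal unitaries, we have $X=\diag(x_j)\ge0$ and $Y,Z>0$.

Let $1<p<2$. Reordering the blocks of $\begin{pmatrix}0&M\\M^*&0\end{pmatrix}$ shows that
$$2\|M\|_p^p=\Phi(Z^p\oplus Y^p)\quad\text{for }A=\begin{pmatrix}0&X\\X&0\end{pmatrix}.$$
So $\|M\|_p^p$ is a convex function of the pair $(Y^p,Z^p)$. It does not change when $Y$ and $Z$ are conjugated by the same diagonal matrix with entries $\pm1$, since such a matrix commutes with $X$. Averaging over all these matrices replaces $Y^p$ and $Z^p$ by their diagonals. Hence
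$$\|M\|_p^p\ge\sum_jn_p(x_j,y_j,z_j)^p,\qquad y_j=\big((Y^p)_{jj}\big)^{1/p},\quad z_j=\big((Z^p)_{jj}\big)^{1/p}.$$
By continuity in $p$ this also holds for $p=1$ and $p=2$. Now (\ref{mu}) gives
$$\mu_p(\tau)^p\|M\|_p^p\ge\sum_j(x_j^p+y_j^p+\tau^pz_j^p)=\|X\|_p^p+\|Y\|_p^p+\tau^p\|Z\|_p^p,$$
as required.
\epf

\begin{theorem}\label{Tp}
Under the assumptions of Theorem \ref{Tui}, for $1\le p\le\infty$,
$$\|\bar T^\dag-T^\dag\|_p\le\mu_p(\tau)\,(\|T^\dag\|^2+\rho^2)^{1/2}\,\|\bar T^\dag\|\,\|E\|_p .$$
\end{theorem}

\pf We may assume $\|E\|_p<\infty$. Put $x=\|E_{11}\|_p$, $y=\|E_{21}\|_p$, $z=\|E_{12}\|_p$ and $m=\kappa\|\bar T^\dag\|$. By Lemma \ref{Lrep}, both $E$ and $\bar T^\dag-T^\dag$ are block operators with zero lower right block. The three other blocks of $\bar T^\dag-T^\dag$ have $p$-norms at most $mx$, $my$ and $m\tau z$.

If $p\ge2$, then Lemma \ref{Lknown}(2), (\ref{mu}) and Lemma \ref{Lknown}(1) give in turn
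$$\|\bar T^\dag-T^\dag\|_p\le m\,n_p(x,y,\tau z)\le m\,\mu_p(\tau)\,\ell_p(x,y,z)\le m\,\mu_p(\tau)\|E\|_p .$$
If $p\le2$, then Lemma \ref{Lknown}(1) and Lemma \ref{Llow} give
$$\|\bar T^\dag-T^\dag\|_p\le m\,\ell_p(x,y,\tau z)\le m\,\mu_p(\tau)\|E\|_p .$$
This proves the theorem.
\epf

\begin{theorem}\label{Tsharp}
Fix $\rho\ge0$ and $t>0$, and consider the pairs $T,\bar T$ with $\|T^\dag\|=t$ that satisfy the hypotheses of Lemma \ref{Lstable}.
\begin{enumerate}
\item[$(1)$] For each $p\in[1,\infty]$, the constant $\mu_p(\tau)$ in Theorem \ref{Tp} cannot be lowered, even for $3\times3$ matrices.
\item[$(2)$] For each Ky Fan norm $\|\cdot\|_{(k)}$, the constant $\mu_\infty(\tau)$ in Theorem \ref{Tui} cannot be lowered, even for $3k\times3k$ matrices.
\end{enumerate}
\end{theorem}

\pf $(1)$ Let $T=t^{-1}\diag(1,1,0)$, so that $\Lambda=\diag(\tau^{-1},\tau^{-1},1)$. Given $F=\begin{pmatrix}F_{11}&F_{12}\\F_{21}&0\end{pmatrix}$ on $\mathbb C^2\oplus\mathbb C$, put
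$$\bar T_\varepsilon=t^{-1}\begin{pmatrix}I\\\varepsilon\kappa F_{21}\end{pmatrix}(I+\varepsilon\kappa F_{11})\begin{pmatrix}I&\varepsilon tF_{12}\end{pmatrix}=T+\varepsilon F\Lambda+O(\varepsilon^2).$$
For small $\varepsilon>0$ the operator $S$ is invertible and $R(\bar T_\varepsilon)$ is a graph over $\mathbb C^2=R(T)$. So the hypotheses of Lemma \ref{Lstable} hold, and $E=\varepsilon F+O(\varepsilon^2)$. The three factors have rank $2$, so $\bar T_\varepsilon^\dag$ is $t$ times the product of their Moore--Penrose inverses in reverse order. This gives
$$\bar T_\varepsilon^\dag=T^\dag+\varepsilon\kappa t\,\tilde F+O(\varepsilon^2),\qquad
\tilde F=\begin{pmatrix}-F_{11}&F_{21}^*\\\tau F_{12}^*&0\end{pmatrix}.$$
Hence, for $F\ne0$ and every unitarily invariant norm,
$$\lim_{\varepsilon\downarrow0}\frac{\ui{\bar T_\varepsilon^\dag-T^\dag}}{\kappa\|\bar T_\varepsilon^\dag\|\,\ui{E}}=\frac{\ui{\tilde F}}{\ui{F}} .$$
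For $p\ge2$ take
$$F=\begin{pmatrix}0&x&0\\0&0&z\\y&0&0\end{pmatrix},\qquad\tilde F=\begin{pmatrix}0&-x&y\\0&0&0\\0&\tau z&0\end{pmatrix}.$$
The limit is then $n_p(x,y,\tau z)/\ell_p(x,y,z)$. For $p\le2$ take
$$F=\begin{pmatrix}0&x&z\\0&0&0\\0&y&0\end{pmatrix},\qquad\tilde F=\begin{pmatrix}0&-x&0\\0&0&y\\\tau z&0&0\end{pmatrix}.$$
The limit is then $\ell_p(x,y,\tau z)/n_p(x,y,z)$. Maximizing over $x,y,z$ gives $\mu_p(\tau)$ in both cases.

$(2)$ Take the direct sum of $k$ copies of the first example with $x=y=z=1$. For this sum, $\|F\|_{(k)}=k$ and $\|\tilde F\|_{(k)}=k\mu_\infty(\tau)$.
\epf

For bounded perturbations, a doubling argument removes the condition on the relative position of the ranges and kernels.

\begin{theorem}\label{Tgen}
Let $T\in C(H,K)$ and $\delta T\in B(H,K)$, and suppose that $T$ and $\bar T=T+\delta T$ have closed ranges. Put $a=\|T^\dag\|\,\|\bar T^\dag\|$ and $m=\max\{\|T^\dag\|,\|\bar T^\dag\|\}^2$. Then
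\begin{enumerate}
\item[$(1)$] for every unitarily invariant norm,
$$\ui{\bar T^\dag-T^\dag}\le\frac{a+\sqrt{a^2+4m^2}}{2}\,\ui{\delta T}\le\frac{1+\sqrt5}{2}\,m\,\ui{\delta T};$$
\item[$(2)$] $\|\bar T^\dag-T^\dag\|_p\le\mu_p(1)\,m\,\|\delta T\|_p$ for $1\le p\le\infty$.
\end{enumerate}
The constant $(1+\sqrt5)/2$ is best possible for each Ky Fan norm, and $\mu_p(1)$ is best possible for each $p$.
\end{theorem}

\pf We may assume $m>0$. Take $\rho=0$, and regard $\bar T\oplus T$ as a perturbation of $T\oplus\bar T$, with $E=\delta T\oplus(-\delta T)$. Interchanging the two summands exchanges the ranges of these operators, and also their kernels. So the perturbation is balanced. Both Moore--Penrose inverses have norm $\sqrt m$, and their difference is $\Delta\oplus(-\Delta)$, where $\Delta=\bar T^\dag-T^\dag$. Theorem \ref{Tp} now gives (2).

For (1), take the maps constructed in Lemma \ref{Lrep} for this pair. They satisfy (\ref{abc}) with $\alpha=\beta=\gamma=m$. Let $\mathcal D$ denote the operation of taking the block diagonal part of an operator from $H\oplus H$ to $K\oplus K$. It is contractive in every Schatten norm. Since $\mathcal DE=E$, we may replace $\cL_1$ by the map
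$$F\mapsto\cL_1(\mathcal DF)=-(\bar T^\dag\oplus T^\dag)\,\mathcal D(F_{11})\,(T^\dag\oplus\bar T^\dag).$$
This map satisfies (\ref{abc}) with $\alpha=a$. Lemma \ref{Lint}, applied to the norm $\|\cdot\|_{(2k)}$, gives
$$2\|\Delta\|_{(k)}\le2\,n_\infty(a,m,m)\,\|\delta T\|_{(k)}\qquad(k\ge1).$$
As $n_\infty(a,m,m)=\frac12(a+\sqrt{a^2+4m^2})$ and $a\le m$, this proves (1).

The last assertion follows from the examples in Theorem \ref{Tsharp} with $\rho=0$, because $\|\bar T_\varepsilon^\dag\|\to\|T^\dag\|$ there.
\epf

\begin{rem}
Thus $\mu_p(1)$ is the best dimension-free constant for the Schatten $p$-norm in both {\rm(\ref{W1})} and {\rm(\ref{W2})}. For $p=1,2,4,\infty$ its values are
$$\sqrt2,\qquad1,\qquad(1+\sqrt2)^{1/4},\qquad\frac{1+\sqrt5}{2}.$$
For $p=4$, note that $n_4(x,y,z)^4=x^4+y^4+z^4+2x^2y^2+2x^2z^2$ is a quadratic form in $(x^2,y^2,z^2)$ with largest eigenvalue $1+\sqrt2$. The values for $p=2$ and $p=\infty$ are those of {\rm\cite{MZ}} and {\rm\cite{We}}.
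\end{rem}

\section{Perturbation analysis for least squares solutions}

We apply the results to the equations $Tx=b$ and $\bar T\bar x=\bar b$, where $\bar b=b+\delta b$. Their least squares solutions of minimal norm are $x=T^\dag b$ and $\bar x=\bar T^\dag\bar b$. A family of right-hand sides is described by a bounded operator $G$ from a Hilbert space into $K$, with perturbation $\bar G=G+\delta G$. The corresponding solutions are $X=T^\dag G$ and $\bar X=\bar T^\dag\bar G$.

\begin{theorem}
Under the assumptions of Lemma \ref{Lstable}, put $c=\|T^\dag\|\,\|(I+\delta TT^\dag)^{-1}\|$.
\begin{enumerate}
\item[$(1)$] For every unitarily invariant norm,
$$\ui{\bar X-X}\le c\,\big(\ui{\delta G}+\mu_\infty(\tau)\,\kappa\,\ui{E}\,\|G\|\big).$$
For the Schatten $p$-norm, $\mu_\infty(\tau)$ may be replaced by $\mu_p(\tau)$.
\item[$(2)$] For each $k\ge1$ there is a closed subspace $K_k\subset K$ of codimension less than $k$ such that, for all $b\in K_k$ and $\delta b\in K$,
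$$\|\bar x-x\|\le c\,\Big(\|\delta b\|+\mu_\infty(\tau)\,\kappa\,\frac{s_1(E)+\dots+s_k(E)}{k}\,\|b\|\Big).$$
\end{enumerate}
\end{theorem}

\pf Put $\Delta=\bar T^\dag-T^\dag$. By Lemma \ref{Lstable}, $\|\bar T^\dag\|\le c$.

$(1)$ We have $\bar X-X=\bar T^\dag\delta G+\Delta G$. Apply Theorems \ref{Tui} and \ref{Tp}.

$(2)$ Let $K_k$ be the spectral subspace of $|\Delta|$ for the interval $[0,s_k(\Delta)]$. Its codimension is less than $k$. For $b\in K_k$ we have $\|\Delta b\|\le s_k(\Delta)\|b\|\le k^{-1}\|\Delta\|_{(k)}\|b\|$. Since $\bar x-x=\bar T^\dag\delta b+\Delta b$, the claim follows from Theorem \ref{Tui}.
\epf

For $k=1$, part (2) covers every $b\in K$. If $E$ is compact, the coefficient of $\|b\|$ tends to zero as $k\to\infty$.

\section{Conclusion}

For balanced perturbations of a closed operator with closed range, which include the stable perturbations of \cite{DX}, we have shown that the best constant for the operator norm is valid for every unitarily invariant norm. We have also found the best constant for each Schatten norm and each Ky Fan norm, with the perturbation measured either in the graph norm or in the ordinary norm. For bounded perturbations, bounds with $\max\{\|T^\dag\|,\|\bar T^\dag\|\}^2$ hold as soon as both ranges are closed. For other individual unitarily invariant norms, Theorem \ref{Tui} gives an upper bound, and we have not determined the best constant.

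\begin{thebibliography}{99}

\bibitem{Au} K. M. R. Audenaert, On a norm compression inequality for $2\times N$ partitioned block matrices, Linear Algebra Appl. 428 (2008), 781--795.

\bibitem{Bh} R. Bhatia, Matrix Analysis, Springer, New York, 1997.

\bibitem{BK} R. Bhatia and F. Kittaneh, Norm inequalities for partitioned operators and an application, Math. Ann. 287 (1990), 719--726.

\bibitem{CXL} L.-X. Cai, W.-W. Xu and W. Li, Additive and multiplicative perturbation bounds for the Moore--Penrose inverse, Linear Algebra Appl. 434 (2011), 480--489.

\bibitem{CL} E. A. Carlen and E. H. Lieb, A Minkowski type trace inequality and strong subadditivity of quantum entropy II: convexity and concavity, Lett. Math. Phys. 83 (2008), 107--126.

\bibitem{CX} G. Chen and Y. Xue, Perturbation analysis for the operator equation $Tx=b$ in Banach spaces, J. Math. Anal. Appl. 212 (1997), 107--125.

\bibitem{CM} E. Chiumiento and P. Massey, Geometric approach to the Moore--Penrose inverse and the polar decomposition of perturbations by operator ideals, arXiv:2312.02693.

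\bibitem{DX} F. Du and Y. Xue, Perturbation analysis for Moore--Penrose inverse of closed operators on Hilbert spaces, arXiv:1301.7484.

\bibitem{Ep} H. Epstein, Remarks on two theorems of E. Lieb, Comm. Math. Phys. 31 (1973), 317--325.

\bibitem{Fa} K. Fang, The classical capacity of generalized amplitude-damping channels and its strong-converse exponent, arXiv:2609.14621.

\bibitem{GK} I. C. Gohberg and M. G. Krein, Introduction to the Theory of Linear Nonselfadjoint Operators, Amer. Math. Soc., Providence, 1969.

\bibitem{He} O. Hein\"avaara, Tracial joint spectral measures, arXiv:2310.03227.

\bibitem{HM} Q. Huang and M. S. Moslehian, Relationship between the Hyers--Ulam stability and the Moore--Penrose inverse, arXiv:1211.0192.

\bibitem{KR} S. H. Kulkarni and G. Ramesh, Perturbation of closed range operators and Moore--Penrose inverse, arXiv:1510.01534.

\bibitem{MZ} L. Meng and B. Zheng, The optimal perturbation bounds of the Moore--Penrose inverse under the Frobenius norm, Linear Algebra Appl. 432 (2010), 956--963.

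\bibitem{Si} B. Simon, Unitaries permuting two orthogonal projections, arXiv:1703.05437.

\bibitem{St} G. W. Stewart, On the perturbation of pseudo-inverses, projections and linear least squares problems, SIAM Rev. 19 (1977), 634--662.

\bibitem{We} P.-\AA. Wedin, Perturbation theory for pseudo-inverses, BIT 13 (1973), 217--232.

\bibitem{Xu} X. Xu, On the perturbation of the Moore--Penrose inverse of a matrix, arXiv:1809.00203.

\end{thebibliography}

\end{document}
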